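# On the Least Side-Information for Low-Degree Matching of Weakly Correlated Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much side-information a low-degree strategy needs in order to match two weakly correlated Erdős–Rényi graphs. Corresponding edges are assumed to have bounded log-likelihood ratio and mutual information $(c+o(1))\frac{\log n}{n}$. Each vertex of the unlabeled graph comes with an *ambiguity set*, a shortlist containing its true label. The sets are independent of the edges, and their joint law is otherwise arbitrary. It is shown that a strategy of degree $n^{o(1)}$ can recover the labeling with vanishing normalized mean squared error only if the sets carry at least $(R^*-o(1))\,n\log n$ nats, where
$$R^*=1-\frac c2\quad(c\le1),\qquad R^*=\frac1{2c}\quad(c\ge1).$$
Ambiguity sets of graded sizes attain this rate in polynomial time. When the edge marginals are bounded away from zero, they also attain it with degree $n^{o(1)}$. In that case, for low-degree strategies, the Fano bound of Shariatnasab, Shirani, Garg and Erkip can be improved exactly when $c>1$, and the best ambiguity sets then cost exactly half as much information as seeds. The best accuracy at each smaller rate is also found.

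## I. Introduction

Graph matching is the task of identifying the vertices of two graphs that describe the same entities. In applications such as network de-anonymization, something is usually known about the correspondence in advance. Such knowledge can make the correspondence identifiable, and it can also make it easier to compute. This paper measures how much of it the second purpose requires.

The statistical limits for correlated Erdős–Rényi (ER) graphs have been studied in depth [2]–[5]. For Gaussian and dense subsampled graphs, the threshold lies where a pair of corresponding edges has mutual information $2\log n/n$ [4]. The polynomial-time algorithms of [6], [7] need the edge correlation to stay bounded away from zero. Low-degree evidence of hardness without side-information is given in [8], [9]. Seeds, which are vertices with known labels, allow efficient matching in further regimes [10]–[12]. Statistical thresholds with Gaussian vertex features appear in [13], [14].

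Shariatnasab, Shirani, Garg and Erkip [1] generalized seeds to ambiguity sets with an arbitrary joint law. Their strategy is an exhaustive search. When the edge mutual information is $c\log n/n$, their Fano argument shows that the sets must carry about $(1-c/2)\,n\log n$ nats. This leaves two questions. Can some ambiguity sets meet the Fano bound without exhaustive search? And how much better than seeds can generalized seeds be, for the same amount of information?

We answer both questions for low-degree strategies, a standard proxy for efficient estimation [15]. We assume throughout that the edge log-likelihood ratio is bounded and that the sets are independent of the edges. The contributions are as follows:

- We prove a converse for **every** law of the ambiguity sets. Strategies of degree $n^{o(1)}$ need the rate $R^*$ given above to succeed in mean square, even with unlimited computation on the sets and on the labeled graph (Theorems 4 and 5).
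- We construct graded ambiguity sets that meet this converse at every rate. They do so in polynomial time, and with low degree if the edge marginals are bounded below (Theorem 3).
- We treat individual laws under the convention of [1] that all consistent labelings are equally likely. Whenever a limiting profile exists, a percolation strategy with a vanishing fraction of extra seeds is asymptotically at least as accurate as every low-degree strategy (Theorems 2 and 5).

The converses are unconditional statements about low-degree strategies. They are not lower bounds against all polynomial-time algorithms.

The main difficulty is that the labels may be arbitrarily dependent given the sets. The methods of [15], [16] are applied to priors with explicit independence structure, and [17] assumes nonnegative cumulants. The sharp results of [18], [19] concern spiked matrices with i.i.d. priors. Like [18], we use an auxiliary channel.

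Several other ideas are borrowed. The decomposition of the posterior adapts the density-restoring partition of [20], and is related to the presampling of advice in cryptography [21]. One step uses the planting trick [22]. The graded sets are modeled on power allocation in sparse superposition codes [23]. Their decoder combines percolation matching [10] with the likelihood threshold test of database alignment [24].

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, $a^+=\max(a,0)$, and $\log^+a=(\log a)^+$. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$. The $L^q$ norm of a random quantity is $\|\cdot\|_q$. An event holds w.h.p. if its probability tends to one.

## II. Problem Formulation

**Definition 1 (Weakly Correlated ER Graphs).** Let $\sigma$ be a uniformly random bijection from the vertex set $[n]$ to the label set $[n]$. The labeled graph is an array $X$ indexed by unordered pairs of labels. The unlabeled graph is an array $Y$ indexed by unordered pairs of vertices. Given $\sigma$, the *edge pairs* $(X_{\sigma(e)},Y_e)$ are i.i.d. with law $P_{X,Y}=P^{(n)}_{X,Y}$ on a fixed finite alphabet. Let $I$ be the mutual information of this law, and put
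$$\lambda(x,y)=\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}.$$
All results assume that, for constants $c>0$ and $\kappa>1$,
$$I=(c+o(1))\frac{\log n}{n},\qquad \kappa^{-1}\le\lambda\le\kappa. \tag{1}$$

An example is a pair of $G(n,1/2)$ graphs with edge correlation $\sqrt{2c\log n/n}$.

We write $\lambda_e(\pi)=\lambda(X_{\pi(e)},Y_e)$ and $\phi=\lambda-1$. Let $Q$ be the law under which the two graphs are independent with the same marginals, and let $\chi=\mathbb E_Q\phi^2$. The function $z\log z$ has second derivative at least $1/\kappa$ on $(0,\kappa]$, and $\log z\le z-1$. Hence
$$I\le\chi\le2\kappa I.$$

**Definition 2 (Ambiguity Sets and Their Rate).** Ambiguity sets are random sets $\mathcal L_s\ni\sigma(s)$, $s\in[n]$, with indicator matrix $\mathbf B$. The pair $(\sigma,\mathbf B)$ is independent of the array of edge pairs. Put
$$\imath=\log\big(n!\,P(\sigma\mid\mathbf B)\big),$$
so that $\mathbb E\,\imath=I(\sigma;\mathbf B)$. The sets have *rate at most $R$* if, for each $\epsilon>0$, w.h.p. $\imath\le(R+\epsilon)n\log n$.

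For instance, $\gamma n$ random seeds have rate $\gamma$.

**Definition 3 (Degree and Accuracy).** Let $\Pi_{si}=\mathbb 1(\sigma(s)=i)$. A strategy is a real $n\times n$ matrix $f=f(\mathbf B,X,Y)$. It has *degree at most $D$* if, for each fixed $(\mathbf B,X)$, it is a sum of functions that each depend on at most $D$ entries of $Y$. Its *accuracy* is
$$\operatorname{Acc}(f)=1-\frac1n\mathbb E\|f-\Pi\|^2=\frac1n\mathbb E\big(2\langle f,\Pi\rangle-\|f\|^2\big).$$
It *succeeds* if $\operatorname{Acc}(f)\to1$.

**Remark 1.** If $f$ is the matrix of a partial labeling, its accuracy is the expected fraction of vertices labeled correctly minus the expected fraction labeled incorrectly. If $f$ succeeds, rounding its entries labels all but a vanishing fraction of the vertices correctly, which is the criterion of [1].

**Definition 4 (Weights and Profile).** A *weight matrix* is a row-stochastic matrix $w=w(\mathbf B)$ with $w_{s\sigma(s)}>0$ almost surely. Define
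$$h_s=\frac{\log(1/w_{s\sigma(s)})}{\log n},\qquad \Delta=\frac1{n\log n}\log\frac{P(\sigma\mid\mathbf B)}{\prod_sw_{s\sigma(s)}}.$$
Sort the $h_s$ as $h_{(1)}\le\dots\le h_{(n)}$. The *profile* is $h(u)=h_{(\lceil un\rceil)}$ for $0<u\le1$. A deterministic nondecreasing function $\bar h$ is a *limiting profile* if $h(u)\to\bar h(u)$ in probability for almost every $u$. In that case let
$$\tau(\bar h)=\inf\{u\in(0,1):\bar h(u)>cu\},$$
with $\tau(\bar h)=1$ if the set is empty.

When $w$ is uniform on each ambiguity set, $|\mathcal L_s|=n^{h_s}$. The quantity $\Delta$ measures the information in $\mathbf B$ that the weights do not capture.

The optimal trade-off between rate and accuracy will be expressed through
$$R^*=\int_0^1(1-cu)^+du,\qquad \tau_c(R)=\begin{cases}\dfrac{1-\sqrt{1-2cR}}{c},&0\le R<R^*,\\[2mm]1,&R\ge R^*.\end{cases} \tag{2}$$
For $R<R^*$, the number $\tau_c(R)$ is the smaller root of $t-ct^2/2=R$.

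## III. Spread Distributions on Labelings

The converse relies on a bound for priors under which no partial labeling is likely. As in [25], a random bijection is *$L$-spread* if it extends each given partial labeling $M$ with probability at most $L^{-|M|}$.

**Theorem 1 (Spread Labelings).** Fix $0<a\le1/2$ and let $L=n^a$. Let $\sigma$ be an $L$-spread random bijection between two sets of size at most $n$. Given $\sigma$, let the edge pairs be i.i.d. with a law satisfying (1). Then every $f(X,Y)$ of degree at most $L^{1/3}$ satisfies
$$\mathbb E\big(2\langle f,\Pi\rangle-\|f\|^2\big)\le O(n/\sqrt L),$$
uniformly in $f$ and in the law of $\sigma$.

*Proof.* See Appendix A.

**Remark 2.** No independence among the labels is assumed. After a truncation, the proof shows that $\mathbb E[f\mid\sigma]$ has an unbiased estimate of small norm based on $\Pi$ plus standard Gaussian noise. For a spread prior, that observation is nearly useless for estimating $\Pi$.

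## IV. Sufficient Conditions for Efficient Matching

### A. Weighted Percolation Strategy

The weighted percolation (WP) strategy uses a weight matrix $w$ and a parameter $\epsilon>0$. It maintains an injective partial labeling $\hat\sigma$ on a set $K$, starting from the seeds. In each round, a pair $(s,i)$ with $s\notin K$ and $i\notin\hat\sigma(K)$ *passes* if
$$w_{si}\prod_{t\in K}\lambda(X_{i\hat\sigma(t)},Y_{st})\ge n^\epsilon. \tag{3}$$
A maximal matching of passing pairs is then added to $\hat\sigma$. Given $w$, a round takes $O(n^3)$ arithmetic operations.

**Theorem 2.** Suppose that $w$ has limiting profile $\bar h$. Fix $\gamma\in(0,1)$, and supply $\lfloor\gamma n\rfloor$ independently and uniformly chosen seeds. With $\epsilon=c\gamma^2/8$ and $\lceil2/\gamma^2\rceil$ rounds, the WP strategy has accuracy at least $\tau(\bar h)-\gamma-o(1)$.

*Proof.* See Appendix C.

**Remark 3.** A seed fraction $\gamma_0$ gives the profile $\mathbb 1(u>\gamma_0)$. Thus any seed fraction above $1/c$ suffices for polynomial-time success.

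### B. Graded Ambiguity Sets

Once a fraction $u$ of the vertices is labeled, the edges to those vertices provide about $cu\log n$ nats on each further label. The ambiguity sets need only supply the missing $(1-cu)^+\log n$ nats. This explains the integral in (2).

Fix integers $0\le J\le r$. Split the labels into $r$ batches whose sizes differ by at most one. For $j\le J$, put
$$b_j=\min\{c(j-2)^+/r,\ 1-1/r\},$$
and cut batch $j$ into blocks with sizes between $\lfloor n^{b_j}\rfloor$ and $2\lfloor n^{b_j}\rfloor-1$. Merge the remaining batches into one block. The *graded ambiguity set* $\mathcal L_s$ is the block containing $\sigma(s)$.

**Theorem 3.** For every $R\ge0$, there are graded ambiguity sets, with $r\to\infty$ slowly, that have rate at most $R$ and the following properties:

- The WP strategy has accuracy at least $\tau_c(R)-o(1)$, with no additional seeds.
- If all values of $P_X$ and $P_Y$ are bounded away from zero, then so does a strategy of degree $n^{o(1)}$.

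*Proof.* See Appendix D.

**Remark 4.** With unlimited computation, every rate above the Fano bound $(1-c/2)^+$ is attainable. This follows from a first-moment argument of the kind used in [2], [4], which is included at the end of Appendix B.

## V. Necessary Conditions for Low-Degree Matching

The next theorem shows that a low-degree strategy cannot pass an interval on which the area between the profile and the line $cu$ exceeds $\Delta^+$.

**Theorem 4.** Let $\mathbf B$ be any finite-valued side-information such that $(\sigma,\mathbf B)$ is independent of the edge pairs. Let $w$ be any weight matrix. Fix $t_0\in[0,1)$ and $\epsilon\in(0,1)$, and define
$$T=\min\Big\{t\in[t_0,1]:\int_{t_0}^t(h(u)-cu)\,du\ge\Delta^++\epsilon\Big\},$$
with $T=1$ if there is no such $t$. Then every strategy of degree at most $n^{\epsilon/6}$ satisfies
$$\operatorname{Acc}(f)\le\mathbb ET+o(1).$$

*Proof Outline:* As long as the posterior is not spread, a genie tests likely partial labelings. It reveals each labeling that it confirms, together with all incident edges. The tests convey little information. Comparing two estimates of the posterior probability of $\sigma$ shows that the genie stops before it has labeled more than $Tn$ vertices. Theorem 1 applies to the rest. The details are in Appendix E.

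**Theorem 5.** Every strategy $f$ of degree $n^{o(1)}$ obeys the following bounds.

- **Arbitrary Ambiguity Sets:** If the rate is at most $R$, then
$$\operatorname{Acc}(f)\le\tau_c(R)+o(1).$$
With no assumption on the rate,
$$\operatorname{Acc}(f)\le\frac{I(\sigma;\mathbf B)}{R^*\,n\log n}+o(1).$$
- **Equally Likely Consistent Labelings:** Suppose that, given $\mathbf B$, the labeling is uniform among those consistent with $\mathbf B$. Let $w_{si}=a_sB_{si}a'_i$ be a weight matrix with permanent at least $e^{-O(n)}$ and limiting profile $\bar h$. Then $\operatorname{Acc}(f)\le\tau(\bar h)+o(1)$, even if $o(n)$ random seeds are added.
- **Seeded Matching:** With a fraction $\gamma<\min(1,1/c)$ of random seeds, $\operatorname{Acc}(f)\le\gamma+o(1)$.
- **Equiprobable Ambiguity Sets:** If each false label is listed independently with probability $n^{-\alpha}$, where $0<\alpha<1$ is fixed, then $\operatorname{Acc}(f)\le o(1)$.

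*Proof.* See Appendix F.

**Remark 5.** The first item matches Theorem 3. For $c>1$, the optimal accuracy jumps from $1/c$ to $1$ at rate $1/(2c)$. This rate is half of what seeds require. It is strictly larger than $(1-c/2)^+$, and it stays positive for $c>2$, where exhaustive search needs no side-information.

**Remark 6.** The scaling algorithm of [26] takes a $0$–$1$ matrix with positive permanent and returns, in polynomial time, a row-stochastic scaling with permanent at least $e^{-O(n)}$. Hence the second item is met in polynomial time by Theorem 2, with $\gamma\to0$ slowly.

## VI. Conclusion

Under (1), ambiguity sets that are independent of the edges must have rate at least $R^*$ for a low-degree strategy to succeed. Graded sets attain this rate in polynomial time. Thus, for $c\ge1$, no dependence within or across the sets lets a low-degree strategy save more than a factor of two over seeds. The corresponding constants for $nI/\log n\to\infty$, and for sets that depend on the edges, are not determined here.

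## Appendix A: Proof of Theorem 1

Let $\mu$ be the law of $\sigma$, and let $\mathbb E_\sigma$ denote expectation given $\sigma$. Regard $\Pi$ as a vector $x$ indexed by vertex–label pairs, so that $\|x\|^2\le n$. Put
$$D=\lfloor L^{1/3}\rfloor,\qquad k=e^5n/L,\qquad\beta=3\kappa D\sqrt\chi.$$
Then $k\beta^2\to0$ and $D\log n=o(k)$. For large $n$, also $1/n\le\beta\le1$.

**Step 1: Truncation.** Let $\mathcal G=\{\sigma:\mathbb E_\sigma\|f\|^2\le4n\}$. Outside $\mathcal G$, the conditional mean of $2\langle f,x\rangle-\|f\|^2$ is negative, by Cauchy–Schwarz. This quantity never exceeds $n$, so the theorem holds if $\mu(\mathcal G)\le1/n$.

Otherwise, replace $\mu$ by $\mu'=\mu(\cdot\mid\mathcal G)\le n\mu$. It suffices to prove that $\mathbb E\langle f,x\rangle\le O(\sqrt{kn})$ under $\mu'$.

**Step 2: A polynomial with small derivatives.** A *link* is a pair $((s,i),(t,j))$ with $s<t$ and $i\ne j$. Its vertex pair is $\{s,t\}$ and its label pair is $\{i,j\}$. A set $A$ of links is *admissible* if its vertex pairs are distinct and its label pairs are distinct.

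Let $\phi_A$ be the product of $\phi(X_{ij},Y_{st})$ over the links in $A$. For a matrix variable $z$ of the same shape as $xx^\top$, define the vector-valued polynomial
$$\Phi(z)=\sum_{A\text{ admissible}}\mathbb E_Q[f\phi_A]\prod_{l\in A}z_l.$$
Since $\phi$ has mean zero in each argument, $\Phi$ has degree at most $D$.

For admissible $A$, let $U(A)$ consist of its vertex pairs and the $\sigma$-preimages of its label pairs. At $z=xx^\top$, exactly one link on each vertex pair $e$ has value one. This link can be added to $A$ as a new link, preserving admissibility, exactly when $e\notin U(A)$. Therefore
$$\partial_A\Phi(xx^\top)=\mathbb E_Q\Big[f\phi_A\prod_{e\notin U(A)}\lambda_e(\sigma)\Big]=\mathbb E_\sigma[fu_A],\qquad u_A=\frac{\phi_A}{\prod_{e\in U(A)}\lambda_e(\sigma)}.$$
All other partial derivatives vanish. In particular, $\Phi(xx^\top)=\mathbb E_\sigma f$.

If $e\in U(A)\setminus U(A')$, integrating out the edge pair at $e$ gives $\mathbb E_\sigma[u_Au_{A'}]=0$. Indeed, division by $\lambda_e(\sigma)$ turns the law of that pair into $P_XP_Y$, and one of its coordinates occurs in exactly one factor of $\phi_A$.

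Hence the Gram matrix of the $u_A$, indexed by ordered admissible $d$-tuples, is block diagonal according to $U(A)$. A block has at most $(8d^2)^d$ rows, because $|U(A)|\le2d$ and a link is determined by two members of $U(A)$ and an orientation. Each diagonal entry is at most $\kappa^{2d}\mathbb E_Q\phi_A^2=\kappa^{2d}\chi^d$. Bounding the norm of each block by its trace gives
$$\|\nabla^d\Phi(xx^\top)\|^2\le\beta^{2d}\,\mathbb E_\sigma\|f\|^2\le4n\beta^{2d}. \tag{4}$$

**Step 3: An auxiliary channel.** Let $Z=x+W$, where $W$ is an independent standard Gaussian vector. Let $x'$ be a conditionally independent copy of $x$ given $Z$. Put
$$\ell_x(Z)=e^{\langle x,Z\rangle-\|x\|^2/2},\qquad \bar\ell=\sum_x\mu'(x)\ell_x.$$
With respect to standard Gaussian measure, $Z$ has density $\bar\ell$, so $P(\bar\ell(Z)\le e^{-k})\le e^{-k}$. The triple $(x,x',Z)$ has density $\mu'(x)\mu'(x')\ell_x\ell_{x'}/\bar\ell$, and $\ell_x\ell_{x'}$ integrates to $e^{\langle x,x'\rangle}$.

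Two independent samples from $\mu$ agree in at least $j$ places with probability at most $\binom njL^{-j}$. It follows that, for large $n$,
$$P(\langle x,x'\rangle>k)\le e^{-k}+e^kn^2\sum_{j>k}\Big(\frac{e^2n}{jL}\Big)^j\le2e^{-k}. \tag{5}$$

**Step 4: Unbiased estimates.** Let $\mathsf H$ be the linear map that replaces each monomial by the corresponding product of monic Hermite polynomials. We use three standard facts [27]:

- The map $\mathsf H$ commutes with translations.
- For a tensor $S$ and $m\ge1$, the image of $\omega\mapsto S[\omega^{\otimes m}]$, evaluated at $W$, has mean zero and $L^2$ norm at most $\sqrt{m!}\,\|S\|$.
- A Gaussian polynomial of degree $m$ satisfies $\|\cdot\|_4\le3^{m/2}\|\cdot\|_2$.

These facts extend to vector-valued polynomials by summing over coordinates.

For $0\le r\le D$, define
$$G_r(v)=(\nabla^r\Phi)(vv^\top),\qquad\hat G_r=(\mathsf HG_r)(Z),\qquad N_r=\|\hat G_r\|_2.$$
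Then $\hat G_r$ is a function of $Z$, and $\mathbb E[\hat G_r\mid x]=G_r(x)$. Taylor's formula gives
$$G_r(x+\omega)=\sum_{d=0}^{D-r}\frac1{d!}\,G_{r+d}(x)\big[(x\omega^\top+\omega x^\top+\omega\omega^\top)^{\otimes d}\big].$$
The $d$th summand splits into $3^d$ terms. In each term, $b\le d$ slots are contracted with $x$ and $2d-b$ slots with $\omega$. Apply $\mathsf H$ in $\omega$ and use $\sqrt{(2d)!}\le2^dd!$ to obtain
$$N_r\le2\sqrt n\,\beta^r+\sum_{d=1}^{D-r}6^d\max\big\|G_{r+d}(x)[x^{\otimes b}]\big\|_2, \tag{6}$$
where the maximum is over $b\le d$ and the choice of slots.

The same expansion, with (4) and $\|x\|^2\le n$, bounds the $L^2$ norm of $\hat G_r$ given $x$ by $n^{2D}$. Hypercontractivity then gives the crude bound $\|\hat G_r\|_4\le n^{3D}$.

**Step 5: Closing the recursion.** Let $p(Z)=P(\langle x,x'\rangle>k\mid Z)$. Given $Z$, the second-moment matrix of $x^{\otimes b}$ has operator norm at most its Frobenius norm, which equals
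$$\mathbb E[\langle x,x'\rangle^{2b}\mid Z]^{1/2}\le k^b+n^b\sqrt{p(Z)}.$$
Apply Jensen's inequality given $x$, then condition on $Z$, and finally use Cauchy–Schwarz and (5). This gives
$$\mathbb E\big\|G_j(x)[x^{\otimes b}]\big\|^2\le\mathbb E\big\|\hat G_j[x^{\otimes b}]\big\|^2\le k^bN_j^2+n^{7D}\sqrt{2e^{-k}}.$$
Since $D\log n=o(k)$, the last term contributes at most $\beta^D$ in total to (6). Thus
$$N_r\le(2\sqrt n+1)\beta^r+\sum_{d=1}^{D-r}(6\sqrt k)^dN_{r+d}.$$
For large $n$ we have $6\sqrt k\,\beta\le1/5$, so downward induction on $r$ yields $N_r\le4\sqrt n\,\beta^r$. Finally, by (5),
$$\mathbb E\langle f,x\rangle=\mathbb E\langle G_0(x),x\rangle=\mathbb E\big\langle\hat G_0,\mathbb E[x\mid Z]\big\rangle\le N_0\sqrt{\mathbb E\langle x,x'\rangle}\le4\sqrt{2kn}.\qquad\blacksquare$$

## Appendix B: Typicality Estimates

**Lemma 1.** Let $(\xi_a,\zeta_a)_{a\in\Omega}$ be i.i.d. with law $P_{X,Y}$. Let $A\subseteq\Omega$, and let $\psi:A\to\Omega$ have $m$ fixed points. If $\chi\le1$, then
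$$\mathbb E\prod_{a\in A}\lambda(\xi_{\psi(a)},\zeta_a)\le\exp(m\chi+|A|\chi^2).$$

*Proof.* Integrating out the $\zeta_a$ leaves $\prod_a(1+\Gamma(\xi_a,\xi_{\psi(a)}))$, where
$$\Gamma(x,x')=\sum_yP_Y(y)\phi(x,y)\phi(x',y).$$
This kernel is positive semidefinite on $L^2(P_X)$, has trace $\chi$, and has mean zero in each argument. When the product is expanded, a subset $A'$ contributes zero unless $A'\subseteq\psi(A')$, that is, unless it is a union of cycles of $\psi$. A cycle of length $j$ contributes the factor $\operatorname{tr}\Gamma^j\in[0,\chi^j]$. ∎

For $K\subseteq[n]$, $s\notin K$ and $i\notin\sigma(K)$, put
$$\Lambda^K_{si}=\prod_{t\in K}\lambda(X_{i\sigma(t)},Y_{st}),\qquad F^K_s=\sum_{i\notin\sigma(K\cup\{s\})}w_{si}\Lambda^K_{si}.$$

**Lemma 2.** For any weight matrix, w.h.p. the following hold uniformly over all $K\subseteq[n]$:

1. $\sum_{e\subseteq K}\log\lambda_e(\sigma)=\binom{|K|}2I+o(n\log n)$.
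2. $\sum_{s\notin K}\big|\log\Lambda^K_{s\sigma(s)}-|K|I\big|=o(n\log n)$.
3. $\sum_{s\notin K}\log^+F^K_s\le2n$.

*Proof.* Condition on $(\sigma,\mathbf B)$. The summands in item 1 are independent and bounded, with total variance $O(n^2\chi)=O(n\log n)$. By Bernstein's inequality, a deviation of $n(\log n)^{3/4}$ has probability $e^{-\Omega(n\sqrt{\log n})}$. A union bound over $K$ proves item 1.

For $A$ disjoint from $K$, apply item 1 to $A\cup K$, $A$ and $K$. This gives
$$\sum_{s\in A}\big(\log\Lambda^K_{s\sigma(s)}-|K|I\big)=o(n\log n).$$
Taking $A$ to be the set of positive terms, and then the set of negative terms, proves item 2.

For fixed disjoint $A$ and $K$, expand $\prod_{s\in A}F_s^K$ and apply Lemma 1, with $m=0$, separately for each $t\in K$. Since $w$ is row-stochastic, the mean is at most $e^{n^2\chi^2}=e^{O(\log^2n)}$. Markov's inequality and a union bound over the $3^n$ pairs $(A,K)$ show that w.h.p. all these products are at most $e^{2n}$. Taking $A=\{s\notin K:F_s^K>1\}$ proves item 3. ∎

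*Proof of Remark 4.* Fix $0<b<\min(1,c/2)$ and use blocks of sizes between $n^b$ and $2n^b$, which have rate $1-b$. If $c>2$, one may instead take a single block and $b=1$. Search for a consistent labeling $\pi$ that satisfies item 1 in place of $\sigma$, with tolerance $n(\log n)^{3/4}$. W.h.p. $\sigma$ qualifies.

Suppose that $\pi$ agrees with $\sigma$ exactly on a set $K$ of size $\alpha n$. If $\pi$ qualifies, then
$$\prod_{e\not\subseteq K}\lambda_e(\pi)\ge n^{(c(1-\alpha^2)/2-o(1))n}.$$
At most $n/2$ of these pairs $e$ are fixed by $\sigma^{-1}\pi$, so the product has mean at most $e^{O(\log^2n)}$ by Lemma 1. There are at most $4^nn^{b(1-\alpha)n}$ such labelings. Since $b<c/2$, Markov's inequality excludes all $\alpha\le1-\epsilon$ w.h.p., for each fixed $\epsilon>0$. ∎

## Appendix C: Proof of Theorem 2

**Lemma 3.** Fix $\epsilon>0$ and a sequence $\zeta\to0$. W.h.p., for every injective partial labeling $\hat\sigma$ on a set $K$ with at most $\zeta n$ errors, one WP round makes $o(n)$ new errors and labels all but $o(n)$ of the vertices $s\notin K$ with $h_s\le c|K|/n-2\epsilon$.

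*Proof.* Condition on $(\sigma,\mathbf B)$. There are at most $3^nn^{\zeta n}$ such partial labelings. For each of them, disregard the at most $\zeta n$ vertices $s\notin K$ with $\sigma(s)\in\hat\sigma(K)$.

*False pairs.* Suppose that $m$ of the remaining vertices $s$ have a false passing label $i_s$. The graph joining each such $s$ to $\sigma^{-1}(i_s)$ has at most one outgoing edge per vertex, so it is 3-colorable. Hence some set $A$ of at least $m/3$ of these vertices has $i_s\notin\sigma(A)$ for all $s\in A$.

Fix $\hat\sigma$, $A$ and $(i_s)_{s\in A}$ with this property. The entries of $X$ in the corresponding tests avoid the labels $\sigma(A)$, so they are independent of $(Y_{st})_{s\in A,t\in K}$. The product of the left sides of (3) therefore has mean $\prod_{s\in A}w_{si_s}$. These means sum to at most one over $(i_s)$. By Markov's inequality, the total probability is at most $6^nn^{\zeta n-\epsilon m/3}$. This tends to zero for
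$$m=\lceil(3/\epsilon)(\zeta n+2n/\log n)\rceil=o(n).$$

*True pairs.* Fix $\hat\sigma$ and a set $A$ of remaining vertices. For a wrongly labeled $t\in K$, let $t'=\sigma^{-1}\hat\sigma(t)$, which lies outside $A$. By injectivity, the wrongly labeled vertices split into three classes, in each of which the pairs $\{t,t'\}$ are disjoint.

Within a class, the variables $\lambda(X_{\sigma(s)\sigma(t')},Y_{st})$ with $s\in A$ are independent. There are at most $\zeta n^2$ of them, and each reciprocal has mean $\mathbb E_Q\lambda^{-1}\le1+\kappa\chi$. By Markov's inequality and a union bound, w.h.p. the sum of their logarithms is at least $-O(\zeta n\log n+n)$, for all $\hat\sigma$ and $A$.

Now apply Lemma 2(2) to the correctly labeled part of $K$. We obtain
$$\sum_{s\in A}\sum_{t\in K}\log\lambda(X_{\sigma(s)\hat\sigma(t)},Y_{st})\ge|A||K|I-o(n\log n).$$
Let $A$ consist of the remaining vertices with $h_s\le c|K|/n-2\epsilon$ whose true pair fails. The left side is then at most $|A|(c|K|/n-\epsilon)\log n$, so $|A|=o(n)$.

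Finally, the maximal matching contains $o(n)$ false pairs, and each of them blocks at most two true pairs. ∎

Lemma 3 can be applied a bounded number of times, and the number of errors stays $o(n)$.

Suppose that w.h.p. $|K|\ge vn$, for a constant $v\le\tau(\bar h)-\gamma$. Put $u=(v-3\epsilon/c)^+$. By the definition of $\tau(\bar h)$, w.h.p. at least $un$ vertices have $h_s\le cv-2\epsilon$. The seeds are independent of this set. After one more round, therefore,
$$|K|/n\ge\gamma+(1-\gamma)u-o(1)\ge v+\gamma^2-3\epsilon/c-o(1)\ge v+\gamma^2/2.$$
Starting from $v=0$, after $\lceil2/\gamma^2\rceil$ rounds at least $(\tau(\bar h)-\gamma)n$ vertices are labeled w.h.p., with $o(n)$ errors. ∎

## Appendix D: Proof of Theorem 3

Fix $r$ and $J$. Given the graded sets, $\sigma$ is uniform on a product of symmetric groups, one for each block. By Stirling's formula,
$$\frac{\imath}{n\log n}\to\frac1r\sum_{j\le J}(1-b_j).$$
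If $r\to\infty$ and $J/r\to\tau_c(R)$, the right side tends to
$$\int_0^{\tau_c(R)}(1-cu)^+du=\min(R,R^*).$$
It therefore suffices to obtain accuracy $J/r-o(1)$ for fixed $r$ and $J$, with polylogarithmic degree in the second item, and then to let $r$ grow slowly.

For $j\le J$, let $V_j$ be the set of vertices whose labels lie in batch $j$. These sets are known from $\mathbf B$, and so are the labels on $V_1$ and $V_2$.

**The WP strategy.** Use uniform weights on the sets, take $\epsilon=c/(3r)$, and start from the known labels. On $V_j$, for $j\ge3$, we have $h_s\le c(j-2)/r+o(1)$. By Lemma 3, once all but $o(n)$ vertices of the earlier batches are labeled, the next round labels all but $o(n)$ vertices of $V_j$. It makes $o(n)$ errors. This proves the first item.

**A low-degree strategy.** Assume that the marginals are bounded below. Then
$$\rho:=\max|\phi|=O(\sqrt\chi)=n^{-1/2+o(1)},$$
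and Taylor expansion gives $\chi=(2+o(1))I$. Condition on $\sigma$. We prove the following claim by induction on $j\le J$.

*Claim.* There is $\epsilon_j>0$ such that, for every polylogarithmic $q\ge2$, one can define the rows of $f$ on $V_1\cup\dots\cup V_j$ with these properties:

- They have polylogarithmic degree and are supported on the ambiguity sets.
- They use only edge pairs inside $V_1\cup\dots\cup V_j$.
- Their Euclidean distance $\mathcal E_j$ from the same rows of $\Pi$ satisfies $\|\mathcal E_j\|_q\le n^{1/2-\epsilon_j}$ for large $n$.

The case $j=J$, $q=2$, with all other rows set to zero, proves the theorem. For $j\le2$, take $f=\Pi$.

Let $j\ge3$, $K=V_1\cup\dots\cup V_{j-1}$ and $c_j=c(j-1)/r$. Choose $\theta\in(0,1/4)$ with $c_j(1-4\theta)^2>b_j$. Put $M=C_2q\log n$, where $C_2$ is a large constant.

By [28, Lemma 25], there is a polynomial of degree $O(\delta^{-1}\log(1/\eta))$ that is bounded by one on $[-2,2]$ and is within $\eta$ of the sign function on $[-2,2]\setminus(-\delta,\delta)$. Rescaling gives a polynomial $p$ of degree at most $d=\lceil C_1M\log n\rceil$, with $C_1=C_1(\theta)$, such that
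$$0\le p\le1\text{ on }[-M,M],\quad p\le n^{-2}\text{ on }[-M,1-3\theta],\quad p\ge1-n^{-2}\text{ on }[1-2\theta,M].$$
For $|z|\ge M$, Chebyshev's growth bound gives $|p(z)|\le(2|z|/M)^d$.

Take the earlier rows from the induction hypothesis with moment $dq$. For $s\in V_j$ and $i\in\mathcal L_s$, define
$$f_{si}=p(z_{si}),\qquad z_{si}=\frac1{|K|\chi}\sum_{t\in K}\sum_{u\in\mathcal L_t}f_{tu}\,\phi(X_{iu},Y_{st}).$$
The degree remains polylogarithmic. Write $z_{si}=z^0+z^1$, where $z^0$ is obtained by replacing $f_{tu}$ with $\Pi_{tu}$.

*The term $z^1$.* The pairs $(X_{i\sigma(t)},Y_{st})$, $t\in K$, are i.i.d. and independent of the earlier rows. Given those rows, $z^1$ has degree two in these pairs. Its off-diagonal terms are orthogonal unless they involve the same two indices. Its diagonal terms are independent, and each $\phi$ in them has mean $0$ or $\chi$. Its conditional $L^2$ norm is therefore $O(\rho+\sqrt n\,\chi)\,\mathcal E_{j-1}$.

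A degree-two function of independent variables whose atoms have mass at least $p_0$ satisfies $\|\cdot\|_m\le(m/p_0)\|\cdot\|_2$ for $m\ge2$ [27, Ch. 10]. Hence, for large $n$,
$$\|z^1\|_{dq}\le n^{-\epsilon_{j-1}/2}.$$

*The term $z^0$.* This is an independent sum with mean $\Pi_{si}$ and variance at most $(1+o(1))/(2c_j\log n)$. Its summands have size at most $n^{-1/2+o(1)}$. Bernstein's inequality gives $\|z^0\|_{dq}=O(\sqrt{dq})$ and, for fixed $y>0$,
$$P(|z^0-\Pi_{si}|\ge y)\le n^{-c_jy^2+o(1)}.$$
Since $dq=O(C_1M^2/C_2)$, taking $C_2$ large makes $\|z_{si}\|_{dq}\le M/4$.

Call a true pair *bad* if $z^0<1-\theta$, and a false pair *bad* if $z^0>1-4\theta$. By the choice of $\theta$, the number $N$ of bad pairs has mean at most $n^{1-\Omega(1)}$.

By edge coloring, the pairs $(s,i)$ split into $O(n^{b_j})$ families within which the sets $\{s,\sigma^{-1}(i)\}$ are disjoint. Within a family, the bad events are independent. A sum of independent indicators with mean $m$ has $L^q$ norm $O(m+q)$. Consequently,
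$$\|N\|_q=O(\mathbb EN+qn^{b_j})\le n^{1-\Omega(1)},$$
with an exponent that does not depend on $q$.

*The new error.* The properties of $p$ imply
$$|f_{si}-\Pi_{si}|\le n^{-2}+\mathbb 1((s,i)\text{ is bad})+(|z^1|/\theta)^d+2(2|z_{si}|/M)^d.$$
The last two terms have $L^q$ norm $O(2^{-d})=O(n^{-2})$. Thus
$$\|\mathcal E_j\|_q\le\|\mathcal E_{j-1}\|_q+\|N\|_q^{1/2}+O(1),$$
which proves the claim. ∎

## Appendix E: Proof of Theorem 4

Put $L=n^{\epsilon/2}$ and $k_0=\lfloor t_0n\rfloor$.

**Step 1: The genie.** In round $0$, the genie reveals $\mathbf B$, the set $K_0$ of the $k_0$ vertices with the smallest $h_s$ (ties broken by index), and $\sigma|_{K_0}$.

Each round $j$ produces a labeled set $K_j$. Let $\nu_j$ be the posterior law of $\sigma$ at that moment. The genie then reveals the entries of $Y$ that meet $K_j$ and the entries of $X$ that meet $\sigma(K_j)$. Let $\mu_j$ be the resulting posterior.

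In round $j\ge1$, the support $S_1$ of $\mu_{j-1}$ is partitioned as follows. Suppose that $S_l\ne\emptyset$. If the labeling outside $K_{j-1}$ is $L$-spread under $\mu_{j-1}(\cdot\mid S_l)$, put $M_l=\emptyset$. Otherwise choose, by a fixed rule, a partial labeling $M_l$ outside $K_{j-1}$ that violates spreadness. Set
$$C_l=\{\pi\in S_l:\pi\text{ extends }M_l\},\qquad S_{l+1}=S_l\setminus C_l.$$
In both cases,
$$\mu_{j-1}(C_l)\ge L^{-|M_l|}\mu_{j-1}(S_l). \tag{7}$$
The genie reveals the cell $C_l$ that contains $\sigma$. It forms $K_j$ by adding the vertices of $M_l$ to $K_{j-1}$, and it stops if $M_l=\emptyset$. There are at most $n+1$ such rounds.

Given $(\sigma,\mathbf B)$, each choice of the genie is a function of edge pairs already revealed. Hence, at every stage, the unrevealed edge pairs are i.i.d. with law $P_{X,Y}$, conditionally on $\sigma$ and on everything revealed.

Let $K_\infty$ be the final labeled set, and condition on the final transcript. The labeling outside $K_\infty$ is $L$-spread, and $f$ has degree at most $L^{1/3}$ in the remaining entries of $Y$. Each row in $K_\infty$ contributes at most one to $2\langle f,\Pi\rangle-\|f\|^2$. The other entries in the columns $\sigma(K_\infty)$ contribute at most zero. Theorem 1 therefore gives
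$$\operatorname{Acc}(f)\le\mathbb E|K_\infty|/n+O(L^{-1/2}).$$
It remains to prove that $|K_\infty|\le Tn$ w.h.p.

**Step 2: The posterior probability of $\sigma$ is not too large.** We bound the effect of each kind of revelation.

*Initial labels.* W.h.p.,
$$P(K_0,\sigma|_{K_0}\mid\mathbf B)\ge e^{-n}\prod_{s\in K_0}w_{s\sigma(s)},$$
because the right side sums to at most $(2/e)^n$ over all possible outcomes.

*Cells.* Let $r_j=\mu_{j-1}(S_l)$ for the cell revealed in round $j$. Since $\mu_{j-1}(C_l)=\mu_{j-1}(S_l)-\mu_{j-1}(S_{l+1})$, the conditional mean of $r_j^{-1/2}$ is at most $\int_0^1r^{-1/2}dr=2$. By Markov's inequality, $\prod_jr_j\ge e^{-2n}$ w.h.p. The revealed partial labelings are disjoint. By (7), the cells revealed up to any round therefore multiply the posterior probability of $\sigma$ by at most $e^{2n}L^n$.

*Edges.* The edge pairs inside $K_0$ do not change the posterior, and we reveal them first. Every later revelation of edges multiplies the posterior probability of $\pi$ by
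$$\frac{1}{Z_j}\prod_{e\text{ new}}\lambda_e(\pi),\qquad Z_j=\sum_{\pi'}\nu_j(\pi')\prod_{e\text{ new}}\lambda_e(\pi').$$
Here $Z_j$ is the conditional density of the new entries with respect to $Q$, so $1/Z_j$ has conditional mean one. By the maximal inequality for nonnegative martingales, w.h.p. all partial products of the $1/Z_j$ are at most $n$.

Write $a=|K_{j-1}|/n$. By Lemma 2(1), the sum of $\log\lambda_e(\sigma)$ over the pairs that meet $K_{j-1}$ and are not inside $K_0$ equals
$$\big(c(a-a^2/2-t_0^2/2)+o(1)\big)\,n\log n.$$
Combining these estimates with the definition of $\Delta$, w.h.p. for all rounds $j\ge1$,
$$\frac{-\log\nu_j(\sigma)}{n\log n}\ge\frac1n\sum_{m>k_0}h_{(m)}-\Delta-\frac\epsilon2-c\Big(a-\frac{a^2}2-\frac{t_0^2}2\Big)-o(1). \tag{8}$$

**Step 3: The posterior probability of $\sigma$ is not too small.** Let $K=K_{j-1}$. For $\pi$ agreeing with $\sigma$ on $K_j$, put
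$$q_j(\pi)=\prod_{s\notin K_j}\frac{w_{s\pi(s)}\Lambda^K_{s\pi(s)}}{\sum_{i\notin\sigma(K)}w_{si}\Lambda^K_{si}},$$
and let $q_j(\pi)=0$ otherwise. This function is determined by the information that defines $\nu_j$, and its total mass is at most one. Hence the event $\nu_j(\sigma)<e^{-n}q_j(\sigma)$ has conditional probability at most $e^{-n}$.

At $\pi=\sigma$, the negative logarithm of the factor for $s$ is
$$\log\Big(1+\frac{F_s^K}{w_{s\sigma(s)}\Lambda^K_{s\sigma(s)}}\Big)\le\log2+\log^+F_s^K+\big(h_s\log n-\log\Lambda^K_{s\sigma(s)}\big)^+.$$
Items 2 and 3 of Lemma 2 now give, w.h.p. for all rounds $j\ge1$,
$$\frac{-\log\nu_j(\sigma)}{n\log n}\le\frac1n\sum_{s\notin K_j}(h_s-ca)^++o(1). \tag{9}$$

**Step 4: Comparison.** Suppose that (8) and (9) hold and that $|K_\infty|>Tn$. Then $t_0<T<1$. Let $k=\lceil Tn\rceil$, and let $j\ge1$ be the first round with $|K_j|\ge k$. In this round $a<T$.

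We have $h_{(k)}=h(T)\ge cT$. Otherwise, the integrand defining $T$ would be negative just to the left of $T$, contradicting minimality. Thus $h_{(m)}\ge ca$ for all $m>k$. The sum in (9) has at most $n-k$ terms, so the right side of (9) is at most
$$\frac1n\sum_{m>k}h_{(m)}-ca(1-T)+o(1).$$
Comparing this with (8) yields
$$\int_{t_0}^Th(u)\,du\le\frac1n\sum_{k_0<m\le k}h_{(m)}\le\Delta+\frac\epsilon2+c\Big(aT-\frac{a^2}2-\frac{t_0^2}2\Big)+o(1).$$
Since $aT-a^2/2\le T^2/2$, we conclude that
$$\int_{t_0}^T(h(u)-cu)\,du\le\Delta+\epsilon/2+o(1).$$
For large $n$, this contradicts the definition of $T$. ∎

## Appendix F: Proof of Theorem 5

Since the degree is $n^{o(1)}$, Theorem 4 applies with every fixed $\epsilon$.

**Arbitrary Ambiguity Sets:** Take $w_{si}=1/n$ and $t_0=0$. Then $h\equiv1$ and $\Delta=(\imath+O(n))/(n\log n)$. The integral in Theorem 4 equals $t-ct^2/2$.

If $R+2\epsilon<R^*$, then $T\le\tau_c(R+2\epsilon)$ w.h.p. Letting $\epsilon\to0$ proves the first bound, which is trivial for $R\ge R^*$.

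The function $t-ct^2/2$ is concave, vanishes at zero, and attains the value $R^*$ in $[0,1]$. Hence $T\le(\Delta^++\epsilon)/R^*$ always. Also $P(\imath\le-z)\le e^{-z}$, so $\mathbb E\,\imath^+\le I(\sigma;\mathbf B)+1$. Taking expectations and letting $\epsilon\to0$ proves the second bound.

The remaining items follow from one observation: if $\Delta^+\to0$ in probability and $\bar h$ is a limiting profile, then
$$\operatorname{Acc}(f)\le\tau(\bar h)+o(1). \tag{10}$$
To see this, suppose that $\tau(\bar h)<1$. By monotonicity, there are $t_0<t_1$ arbitrarily close to $\tau(\bar h)$ such that $h(t_0)\to\bar h(t_0)>ct_1$ in probability. Choosing $\epsilon<(t_1-t_0)(\bar h(t_0)-ct_1)$ gives $T\le t_1$ w.h.p.

**Equally Likely Consistent Labelings:** The product $\prod_sw_{s\pi(s)}$ is the same for all consistent $\pi$. Therefore
$$P(\sigma\mid\mathbf B)=\frac{\prod_sw_{s\sigma(s)}}{\operatorname{per}(w)},$$
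and $\Delta\le O(1/\log n)$. Adding $m=o(n)$ random seeds multiplies the posterior probability of $\sigma$ by at most $n^{m+1}$ w.h.p. So (10) applies, with the same $w$, in both cases.

**Seeded Matching:** Use uniform weights on the sets. Then $\bar h(u)=\mathbb 1(u>\gamma)$, and Stirling's formula gives $\Delta=o(1)$. Since $c\gamma<1$, we have $\tau(\bar h)=\gamma$.

**Equiprobable Ambiguity Sets:** Let $p=n^{-\alpha}$ and use uniform weights. W.h.p. all sets have size $(1+o(1))np$. Hence $\bar h\equiv1-\alpha$ and $\tau(\bar h)=0$.

Let $P_0$ be the law of a matrix with i.i.d. Bernoulli$(p)$ entries. Then $P(\mathbf B\mid\sigma)=p^{-n}P_0(\mathbf B)$, and w.h.p. $P(\mathbf B)\ge e^{-n}P_0(\mathbf B)$. It follows that w.h.p. $P(\sigma\mid\mathbf B)\le e^np^{-n}/n!$. Thus $\Delta^+\to0$ in probability, and (10) applies. ∎
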